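# Sparse Tensor Response Regression under Finite Variance: The Exact Minimax Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression of a tensor response on a vector predictor when the coefficient is a sum of $K$ sparse rank-one tensors. Sun and Li (2017) bounded the error of a well-initialized estimator by the sparse spectral norm of the averaged noise. Without light tails, this norm can grow polynomially with the dimension. We assume only bounded covariance, allow the dimension to be exponential in the sample size, and determine the minimax error, including its leading constant. In the subexponential range it equals the Gaussian minimax error. In the exponential range it is strictly larger, and we give it explicitly. One polynomial-time estimator attains it in both ranges, without knowing the sparsity and without incoherence of the factors. Above an explicit signal threshold it needs no initial value. We also obtain the exact error for symmetric responses of every order.

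# 1 Introduction

Tensor response regression relates an array, such as a brain image, to a few covariates. In the STORE model of Sun and Li (2017), the coefficient tensor has low rank and sparse factors. Their main theorem bounds the error of the $t$-th iterate of an alternating algorithm, started within $\epsilon_0$ of the truth, by

$$\kappa^t\epsilon_0+C\max\{\eta(\bar{\mathcal E},s),\,n^{-1/2}\}.$$

Here $\kappa<1$, and $\eta(\bar{\mathcal E},s)$ is the $s$-sparse spectral norm of the averaged error tensor. The bound is stated for any error distribution. For Gaussian third-order errors they deduce the rate $\sqrt{s^3\log N/n}$, where $N$ is the number of entries of the response. Thus $N$ may be exponentially large.

These two features do not hold together. Let the error entries be independent, equal to $\pm\sqrt{nN}$ with probability $1/(2nN)$ each, and zero otherwise. They have unit variance. With probability at least $1/e$, exactly one of the $nN$ entries is nonzero, and then $\eta(\bar{\mathcal E},s)=\sqrt{N/n}$. We ask what accuracy is possible when the errors have only a variance and the dimension is exponentially large.

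## 1.1 Our proposal

Suppose that mode $j$ of the response has dimension $d_j$ and sparsity $s_j$. For a first description, take a scalar predictor with $|x_i|=1$ and errors with covariance at most $\sigma^2\mathbf I$. When $s_j\to\infty$, $d_j/s_j\to\infty$ and $\log N=O(n)$, we show that the minimax squared Frobenius error over sufficiently strong signals is

$$(1+o(1))\,4\sigma^2K\sum_{j=1}^m s_j\sinh^2\vartheta_j,\qquad\text{where}\quad 2\vartheta_j\tanh\vartheta_j=\frac{\log(d_j/s_j)}{n}. \tag{1}$$

If $\log N=o(n)$, this reduces to $(2+o(1))\sigma^2K\sum_js_j\log(d_j/s_j)/n$, which is also the Gaussian answer. Otherwise the two can differ substantially. At $\log(d_j/s_j)=2n$, each nonzero factor entry costs about $9.11\sigma^2$, against $4\sigma^2$ for Gaussian errors.

Theorem 1 is a non-asymptotic upper bound for a general bounded design. It controls the coefficient tensor and the factors of each mode. Theorem 2 is the lower bound. Our estimator differs from that of Sun and Li. It makes two sweeps over the modes, and its bound has no computational error term.

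## 1.2 Related works and our contributions

The first related line concerns sparse tensors with light-tailed errors. Zhou et al. (2020) improved the STORE rate to $\sqrt{s\log d/n}$ for independent sub-Gaussian entries and a good initial value. Zhang and Han (2019) obtained the optimal order for sparse Tucker tensors with independent Gaussian entries, when $\log(d_j/s_j)\asymp\log d_j$. They need no initial value. Choo and d'Orsi (2021) studied the signal strength needed for polynomial-time recovery. These results neither identify the minimax constant nor cover errors with only two moments.

The second line concerns heavy tails. Auddy and Yuan (2021) treated a dense rank-one tensor with independent, identically distributed noise entries. We borrow their plan of a robust spectral start followed by a contraction on fresh data. Robust gradient methods for Tucker models (arXiv:2412.04773) and tensor $t$ regression (arXiv:2306.12125) use other structural or distributional assumptions.

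The third line concerns sparse vectors. The Gaussian constant $2s\log(d/s)$ is due to Donoho et al. (1992). Its adaptive attainment through false discovery control comes from Abramovich et al. (2006); see also Su and Candès (2016), whose formulation in probability we use. Under finite variance, Comminges et al. (2021) found the rate for one observation. Peng et al. (2026) found it for $n\gtrsim s\log(d/s)$. We need only $n\gtrsim\log d$, and we determine the constant.

Several tools come from earlier work. Our function $h$ below is the equal-variance case of the minimal Kullback–Leibler divergence of Nishiyama and Sason (2020), and our lower bound uses their two-point laws. Our selection statistic follows the product construction of Catoni (2012) and the growth-optimality principle of Grünwald et al. (2024). It enters the e-BH procedure of Wang and Ramdas (2022). Our matrix mean estimator is a variant of that of Minsker (2018).

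Our contribution is the exact minimax error and an efficient, sparsity-adaptive estimator that attains it. The main technical ingredient is Lemma 1, an explicit inequality that attains the Nishiyama–Sason exponent simultaneously over all laws of bounded variance.

## 1.3 Notations and structure

We write $[d]=\{1,\dots,d\}$, $\circ$ for the outer product, $\times_j$ for the mode-$j$ product, and $\mathcal M_j$ for the mode-$j$ unfolding. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For unit vectors, $D(\mathbf u,\mathbf v)=\{1-(\mathbf u^\top\mathbf v)^2\}^{1/2}$. For a subspace $V_j$, $\mathbf P_j$ is its orthogonal projector and $\mathbf P_j^\perp=\mathbf I-\mathbf P_j$.

Positive constants $c,C$ may change between lines. They depend only on $m,K,p$, the fixed constants in Section 4.1, and an accuracy parameter $\epsilon$. For $\delta\in(0,1)$, put

$$N=\prod_{j=1}^m d_j,\qquad \ell=\log(e/\delta),\qquad L=\log(eN/\delta).$$

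Section 2 gives the model, Section 3 the estimator, and Section 4 the results. All proofs are in the appendix.

# 2 Model

Let $m\ge2$. For fixed $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, we observe

$$\mathcal Y_i=\mathcal B^*\times_{m+1}\mathbf x_i+\mathcal E_i\in\mathbb R^{d_1\times\cdots\times d_m},\qquad \mathcal B^*=\sum_{k=1}^K w_k^*\,\boldsymbol\beta^*_{k,1}\circ\cdots\circ\boldsymbol\beta^*_{k,m+1}. \tag{2}$$

The weights are nonnegative, the factors are unit vectors, and $\|\boldsymbol\beta^*_{k,j}\|_0\le s_j\le d_j$ for $j\in[m]$. As in Sun and Li (2017), $m$, $K$ and $p$ are bounded. Let $\lambda$ be the smallest nonzero singular value among $\mathcal M_1(\mathcal B^*),\dots,\mathcal M_m(\mathcal B^*)$, with $\lambda=\infty$ if $\mathcal B^*=0$.

The minimax error is expressed through the increasing function

$$h(a)=\phi\tanh(\phi/2),\qquad \phi=2\operatorname{arsinh}(a/2),\quad a\ge0.$$

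For a unit vector $\mathbf u\in\mathbb R^p$, define $\rho_{\mathbf u}(\alpha)=z^2$, where $z\ge0$ solves

$$\frac1n\sum_{i=1}^n h(z|\mathbf x_i^\top\mathbf u|)=\alpha.$$

Finally, set

$$\rho=\max_{\|\mathbf u\|=1}\rho_{\mathbf u},\qquad \alpha_j=\frac{\log(d_j/s_j)}n,\qquad R_j=\sigma^2Ks_j\,\rho(\alpha_j). \tag{3}$$

When $p=1$ and $|x_i|=1$, $\sum_jR_j$ is the leading term of (1).

# 3 Estimation

We divide the responses by $\sigma$, so that $\sigma=1$ in this section and in the appendix.

## 3.1 Algorithm

We first reserve a small part of the sample. For a small constant $\epsilon_1$, Lemma 2 provides $\lfloor\epsilon_1n\rfloor$ disjoint $p$-tuples of subjects with well-conditioned design matrices. Solving $\mathcal Z\times_{m+1}\mathbf x_i=\mathcal Y_i$ on a tuple gives an unbiased estimate of $\mathcal B^*$ with covariance at most $C\mathbf I$. Divide the tuples into a bounded number of equal *folds*. The unreserved subjects form the *main sample* $I_0$.

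To *draw copies at level* $t\in\{\ell,L\}$, take an unused fold with $F$ tuples and put $G=\min(\lceil4t\rceil,\lfloor F/2\rfloor)$. Average the estimates within $2G$ disjoint groups of size $\lfloor F/(2G)\rfloor$. If $n\ge C$ and $L\le An$ for a constant $A$, this gives independent unbiased estimates $\mathcal Z_g,\mathcal Z'_g$, $g\in[G]$, with

$$G\ge\max(4,ct),\qquad \text{covariance at most }(Ct/n)\mathbf I. \tag{4}$$

**Algorithm 1** Two-sweep estimation.

1. **Input:** the data, $K$ and $\delta$.
2. **Initialize** subspaces $V_j\subset\mathbb R^{d_j}$, either supplied or computed as in Section 3.2.
3. **Step 1:** Make one sweep, with an unused fold as testing sample.
4. **Step 2:** Make one sweep, with $I_0$ as testing sample.
5. **Step 3:** Draw copies at level $\ell$. In an orthonormal basis of $V_1\otimes\cdots\otimes V_m\otimes\mathbb R^p$, take the coordinatewise median $\widetilde{\mathcal B}$ of their projections.
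6. **Output** $\widehat{\mathcal B}=\sum_{k\le K}\widehat w_k\widehat{\boldsymbol\beta}_{k,1}\circ\cdots\circ\widehat{\boldsymbol\beta}_{k,m+1}$, with $\widehat{\boldsymbol\beta}_{k,j}\in V_j$, whose Frobenius distance from $\widetilde{\mathcal B}$ is within $n^{-1/2}$ of the infimum over such tensors.

A *sweep* updates all modes in parallel. Its test statistic is built from the following function. For $a>0$, put $\phi=2\operatorname{arsinh}(a/2)$ and

$$\gamma_1=\frac12\Big(\cosh\phi-\frac{\phi}{\sinh\phi}\Big),\qquad \gamma_2=\frac12(\phi\coth\phi-1).$$

Define $f_0\equiv1$ and

$$f_a(y)=\cosh\phi+t\sinh\phi+\gamma_1(t^2-1),\qquad t=\frac{2y-a}{\sqrt{a^2+4}}.$$

**Lemma 1.** *For all $a>0$ and $y\in\mathbb R$,*

$$f_a(y)\ge\exp\{\phi t-\gamma_2(t^2-1)\}. \tag{5}$$

*Let $Y$ have variance at most one. If $\mathbb EY=0$, then $\mathbb Ef_a(Y)\le1$. If $\mathbb EY=a+\Delta$, with $a,|\Delta|\le\bar a$, then for $0<\zeta\le1$,*

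$$\mathbb Ef_a(Y)^{-\zeta}\le\exp\{-\zeta h(a)+C\zeta a|\Delta|+C\zeta^2a^2\}, \tag{6}$$

*where $C$ depends only on $\bar a$.*

As $a\to0$ with $u=\phi t$ fixed, (5) becomes the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009).

**The update of mode $j$.** Let $\mathbf U_l$ be an orthonormal basis of the current $V_l$, and let $q=\prod_{l\in[m]\setminus\{j\}}\dim V_l$. If $q=0$, return the zero space. Otherwise, for $r\in[d_j]$, let $\mathbf y_{r,i}\in\mathbb R^q$ be the $r$-th mode-$j$ slice of $\mathcal Y_i\times_{l\ne j}\mathbf U_l^\top$. Its mean is $\mathbf b_r\mathbf x_i$, where $\mathbf b_r\in\mathbb R^{q\times p}$ is the corresponding slice of the contracted coefficient. Let $\mathbf M$ be the matrix with rows $\operatorname{vec}(\mathbf b_r)^\top$. Given a testing sample $I$, proceed as follows.

(a) *Screen.* Draw copies at level $L$, contract them, and take entrywise medians $\widetilde{\mathbf b}_r$. Select every $r$ with $\|\widetilde{\mathbf b}_r\|_F>C_1\sqrt{L/n}$.

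(b) *Test.* Put $A'=2C_1\sqrt A$, and let $\mathcal N$ be a $\zeta$-net of the Frobenius unit sphere of $\mathbb R^{q\times p}$. Form a weighted grid. It contains $\mathbf 0$, with weight $1/2$. It also contains each point $(1+\zeta)^kn^{-1/2}\mathbf v$ of norm at most $A'$, for integers $k\ge0$ and $\mathbf v\in\mathcal N$, with weight $\{4|\mathcal N|(k+1)^2\}^{-1}$. The weights $\pi(\mathbf b')$ sum to at most one. Compute

$$E_r=\sum_{\mathbf b'}\pi(\mathbf b')\prod_{i\in I}f_{\|\mathbf b'\mathbf x_i\|}\Big(\frac{\langle\mathbf b'\mathbf x_i,\mathbf y_{r,i}\rangle}{\|\mathbf b'\mathbf x_i\|}\Big),$$

where a factor equals one if $\mathbf b'\mathbf x_i=0$. Order these as $E_{(1)}\ge E_{(2)}\ge\cdots$. Let $\widehat k$ be the largest $k$ with $E_{(k)}\ge d_j/(\delta k)$, or zero if there is none. Also select the $\widehat k$ rows with largest $E_r$.

(c) *Estimate.* Draw copies at level $\ell$. Estimate the selected rows by entrywise medians and the others by zero. Call the result $\widehat{\mathbf M}$. The new $V_j$ is its whole column space.

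The number of sweeps is bounded, so all subspaces have bounded dimension.

## 3.2 Initialization

Put $\nu^2=L/n$. We use the following robust mean of symmetric matrices $\mathbf Y_1,\dots,\mathbf Y_G$. Let $\psi(x)=x/(1+x^2)$ act on eigenvalues. Start from $\mathbf S_0=0$ and $\tau_0=4\max_g\|\mathbf Y_g\|$. While $\tau_t>\nu^2$, set

$$\mathbf S_{t+1}=\mathbf S_t+\frac{\tau_t}G\sum_g\psi\Big(\frac{\mathbf Y_g-\mathbf S_t}{\tau_t}\Big),\qquad\tau_{t+1}=\tau_t/2. \tag{7}$$

Return the last iterate.

For each $J\subseteq[m]$, carry out two operations.

(i) For $\iota\in\prod_{j\in J}[d_j]$, let $\mathcal Z[\iota]$ be the subtensor obtained by fixing these indices. It has $N_J=p\prod_{j\notin J}d_j$ entries. Draw copies at level $L$, and retain $\iota$ if the median of $\langle\mathcal Z_g[\iota],\mathcal Z'_g[\iota]\rangle$ exceeds $C_2\nu^2\sqrt{N_J}$. Restrict each mode $j\in J$ to the coordinates that occur in a retained index.

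(ii) For each $j\in[m]$, start from the zero subspace and repeat the following $K$ times. Let $\mathbf P$ be the current projector. Draw copies at level $L$, restrict them as in (i), and unfold them along mode $j$ to get $\mathbf Z_g,\mathbf Z'_g$. Apply (7) to the symmetric parts of $\mathbf P^\perp\mathbf Z_g\mathbf Z_g'^\top\mathbf P^\perp$. Add to the subspace the $K$ eigenvectors of the result with largest absolute eigenvalues, or all of them if there are fewer.

Let $V_j$ be the sum over $J$ of the resulting subspaces of $\mathbb R^{d_j}$. Finally, make one sweep with an unused fold as testing sample, and add the new subspaces to the old ones.

## 3.3 Tuning parameter selection

The constants are chosen in order: $\epsilon_1$ small, then $C_1,C_2$ large, then $\zeta$ small. None depends on the sparsities, the weights or the error law. The variance bound $\sigma^2$ and the rank bound $K$ are taken as known.

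The final fit is a polynomial optimization problem in a bounded number of variables, so it can be solved to the stated accuracy in polynomial time (Renegar, 1992). The other steps use sorting and linear algebra. The total cost is polynomial in $n$, $N$ and $\log(2+\max_i\|\mathcal Y_i\|_F)$. The constants grow quickly with $K$ and $m$, and we have not optimized them.

# 4 Theory

## 4.1 Assumptions

**Assumption 1** (Design Assumption). *For fixed positive $c_x,C_x,A$, we have $\|\mathbf x_i\|\le C_x$, $\boldsymbol\Sigma:=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top\succeq c_x\mathbf I$, and $L\le An$.*

The constant $A$ is arbitrary. We do not need the lower bound on $|\boldsymbol\beta^{*\top}_{k,m+1}\mathbf x_i|$ imposed by Sun and Li.

**Assumption 2** (Error Assumption). *The $\mathcal E_i$ are independent and centered, and $\mathbb E\langle\mathcal E_i,\mathcal A\rangle^2\le\sigma^2\|\mathcal A\|_F^2$ for every $\mathcal A$.*

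The entries of one error tensor may be dependent, and its law may vary between subjects.

Call $(V_j)$ *$\theta$-aligned* if $\|\mathbf P_j\mathbf v\|\ge\theta\|\mathbf v\|$ for every $j\in[m]$ and every $\mathbf v$ in the column space of $\mathcal M_j(\mathcal B^*)$.

**Assumption 3** (Initialization Assumption). *For a sufficiently large constant $C_*$, one of the following holds.*

*(a) We are given $\theta$-aligned subspaces of dimension at most $K$, independent of the errors, for a fixed $\theta>0$, and*

$$\lambda^2\ge C_*\frac{\sigma^2}{n}\max_js_j\log\frac{ed_j}{s_j\delta}.$$

*(b) We use the initialization of Section 3.2, and*

$$\lambda^2\ge C_*\Lambda^2,\qquad\Lambda^2:=\frac{\sigma^2L}{n}\Big\{\prod_{j=1}^m\min(s_j,\sqrt{d_j})+\max_js_j\Big\}.$$

Case (a) corresponds to the setting of Sun and Li, with $V_j$ spanned by the initial factors. For $K=1$, any fixed positive correlation with the truth suffices. Case (b) needs no initial value. For modes of equal size and sparsity, its threshold agrees up to logarithms with the low-degree barrier found by Choo and d'Orsi (2021) for Gaussian sparse tensor PCA.

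The last assumption is used only to recover individual factors.

**Assumption 4** (Identifiability Assumption). *The weights are positive with bounded ratios. Two of the $m+1$ factor matrices have $K$-th singular value at least $c$. The $K$ outer products of the factors in the remaining modes are pairwise at $D$-distance at least $c$.*

Let $\mu_j$ be the smallest eigenvalue of the Gram matrix of the $K$ tensors $\circ_{l\in[m+1]\setminus\{j\}}\boldsymbol\beta^*_{k,l}$. Assumption 4 and the Schur product theorem give $\mu_j\ge c$. We have $\mu_j=1$ if $K=1$ or if another mode has orthogonal factors.

## 4.2 Main result

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Suppose Assumptions 1–3 hold and $n\ge C$. Put*

$$\Delta_j=(1+\epsilon)R_j+C\frac{\sigma^2s_j\ell}{n}.$$

*With probability at least $1-C_0\delta$, where $C_0$ depends only on $m$ and $K$, the output of Algorithm 1 satisfies $\|\widehat{\boldsymbol\beta}_{k,j}\|_0\le2Ks_j$ for $j\in[m]$, and*

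$$\|\widehat{\mathcal B}-\mathcal B^*\|_F^2\le\sum_{j=1}^m\Delta_j. \tag{8}$$

*If Assumption 4 also holds, then on the same event, after relabeling the components,*

$$\mu_j\sum_{k=1}^Kw_k^{*2}D^2(\widehat{\boldsymbol\beta}_{k,j},\boldsymbol\beta^*_{k,j})\le\Delta_j\qquad(j\in[m]), \tag{9}$$

$$w_k^*D(\widehat{\boldsymbol\beta}_{k,m+1},\boldsymbol\beta^*_{k,m+1})\le C\sigma\sqrt{\frac\ell n},\qquad|\widehat w_k-w_k^*|\le C\sigma\sqrt{\frac\ell n}+\frac C{w_k^*}\sum_j\Delta_j. \tag{10}$$

Lemma 3 gives $R_j\asymp\sigma^2s_j\log(d_j/s_j)/n$. Thus each mode pays only for its own sparsity and dimension. For the errors in the introduction and fixed $\delta$, the term $\sqrt{N/n}$ is replaced by $\sqrt{s_j\log(ed_j/s_j)/n}$.

The next theorem shows that the leading term cannot be reduced.

**Theorem 2.** *Consider a sequence of designs with fixed $m,K,p,c_x,C_x$, along which $\log N=O(n)$, $s_j\to\infty$ and $d_j/s_j\to\infty$ for all $j\in[m]$. Let $w^2/\sum_jR_j\to\infty$, let $\mathbf u=\mathbf u_n$ be any unit vector, and fix $\epsilon>0$.*

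*There is a prior on coefficients (2) and error laws satisfying Assumption 2 such that, for any estimators, with probability tending to one,*

$$\|\widehat{\mathcal B}-\mathcal B^*\|_F^2\ge(1-\epsilon)\sigma^2K\sum_js_j\rho_{\mathbf u}(\alpha_j),$$

*and, for each $j\in[m]$ and every relabeling,*

$$\sum_kw_k^{*2}D^2(\widehat{\boldsymbol\beta}_{k,j},\boldsymbol\beta^*_{k,j})\ge(1-\epsilon)\sigma^2Ks_j\rho_{\mathbf u}(\alpha_j).$$

*Under this prior, the factors in each response mode are orthonormal, the weights lie in $[w,(1+o(1))w]$, and the error entries are independent. Moreover, fixed known subspaces of dimension $K$ are $(1-o(1))$-aligned.*

To compare the theorems, let $\delta\to0$ so slowly that $\ell=o(\min_j\log(d_j/s_j))$. Then $\Delta_j=(1+\epsilon+o(1))R_j$. Choosing $\mathbf u$ to maximize $\rho_{\mathbf u}(\alpha_j)$ shows that $R_j$ is the exact minimax value, in probability, of the factor loss in (9). This holds for every design and in both cases of Assumption 3, once the ratio of $\lambda^2$ to its threshold diverges.

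Likewise, $\sum_jR_j$ is the exact minimax Frobenius loss whenever one $\mathbf u$ is asymptotically least favorable for all modes. This holds if $p=1$, if $\alpha_j/\alpha_1\to1$ for all $j$, or if $\max_j\alpha_j\to0$. In the remaining cases our Frobenius bounds match only up to a constant factor.

## 4.3 Gaussian tensor error

**Corollary 1.** *Put*

$$R_j^{\rm G}=\frac{2\sigma^2Ks_j\log(d_j/s_j)}{n\,\lambda_{\min}(\boldsymbol\Sigma)}.$$

*(i) For Gaussian errors satisfying Assumption 2, Theorem 1 holds with $R_j^{\rm G}$ in place of $R_j$ if $f_a(y)$ is replaced by $e^{ay-a^2/2}$. Theorem 2 holds for independent $N(0,\sigma^2)$ entries, with lower bounds $(1-\epsilon)\sum_jR_j^{\rm G}$ and $(1-\epsilon)R_j^{\rm G}$.*

*(ii) Under Assumption 1, $(1+c\alpha_j)R_j^{\rm G}\le R_j\le(1+C\alpha_j)R_j^{\rm G}$.*

Thus weakening normality to finite variance has no first-order cost in mode $j$ if and only if $\log(d_j/s_j)=o(n)$. In that range, the lower bound already holds for identically distributed errors. In the exponential range, our least favorable error law depends on $\mathbf x_i$, as Assumption 2 permits. We do not determine the constant there for identically distributed errors and a nonconstant design.

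## 4.4 Symmetric tensor error

Sun and Li treated Gaussian symmetric matrices and left more general symmetric responses open. Suppose that each $\mathcal Y_i$ is symmetric, with $d_j=d$, $s_j=s$ and $\boldsymbol\beta^*_{k,j}=\boldsymbol\beta^*_k$ for $j\in[m]$.

Modify Algorithm 1 as follows. After each sweep, use $V_1$ for all modes. Let $S_0$ be the support of $V_1$ after Step 1. In Step 2, select $S_0$ outright and set $E_r=0$ there. Multiply the other rows by $\sqrt m$ for parts (a) and (b) of the update. Use symmetric factors in the final fit.

**Corollary 2.** *Under Assumptions 1–3 and $n\ge C$, with probability at least $1-C_0\delta$,*

$$\|\widehat{\mathcal B}-\mathcal B^*\|_F^2\le(1+\epsilon)R_1+C\sigma^2s\ell/n.$$

*In the regime of Theorem 2, there is a prior on symmetric models under which every estimator has squared Frobenius error at least $(1-\epsilon)R_1$ with probability tending to one.*

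Symmetry therefore divides the minimax error by $m$, for every design and every order.

# Appendix

Section A1 states auxiliary lemmas. Sections A2 and A3 prove the two theorems, and Section A4 proves the lemmas and corollaries. Each stage of the algorithm uses fresh subjects, so we condition on the preceding stages throughout.

## A1 Auxiliary lemmas

**Lemma 2.** *For any $T\le cn$, one can find in polynomial time $T$ disjoint $p$-tuples of subjects whose design matrices have smallest singular value at least $c$. The remaining subjects satisfy $\sum\mathbf x_i\mathbf x_i^\top\succeq(c_xn/2)\mathbf I$. Here $c$ depends only on $p,c_x,C_x$.*

In particular, every testing sample $I$ satisfies $\sum_{i\in I}\mathbf x_i\mathbf x_i^\top\succeq cn\mathbf I$. For such a set, put

$$H_I(\mathbf b)=\frac1n\sum_{i\in I}h(\|\mathbf b\mathbf x_i\|).$$

Let $\rho_{I,\mathbf u}(\alpha)=z^2$, where $H_I(z\mathbf u^\top)=\alpha$, and let $\rho_I=\max_{\mathbf u}\rho_{I,\mathbf u}$.

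**Lemma 3.** *(i) On any fixed bounded interval, all difference quotients of $\rho_{I,\mathbf u}$ and $\rho_I$ lie in $[c,C]$.*

*(ii) For every matrix $\mathbf b$ with $p$ columns, $\|\mathbf b\|_F^2\le\operatorname{rank}(\mathbf b)\,\rho_I(H_I(\mathbf b))$.*

*(iii) If $\epsilon_1$ is small enough, $\rho_{I_0}\le(1+\epsilon)\rho$ on $[0,A]$.*

**Lemma 4.** *Let $t\ge1$. Consider the median of $G\ge\max(4,ct)$ independent variables with a common mean and variance at most $v$.*

*(i) For any fixed $C'$, its error is at most $C\sqrt v$ with probability at least $1-e^{-C't}$.*

*(ii) For $k$ such medians, however dependent, the sum of squared errors is at most $Ckv$ with probability at least $1-e^{-t}$.*

**Lemma 5.** *Let $\mathbf Y_g=\mathbf S+\mathbf X_g$, $g\in[G]$, be independent symmetric matrices of dimension at most $N$. Suppose $G\ge cL$ and $\|\mathbb E\mathbf X_g^2\|\le v$, where $v\ge\nu^4$. With probability at least $1-\delta$, the output of (7) is within $C\sqrt v$ of $\mathbf S$ in spectral norm.*

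**Lemma 6.** *Suppose the matrices $\mathbf Z_g,\mathbf Z'_g$ in Section 3.2(ii) have mean $\mathbf A\in\mathbb R^{a\times a'}$, of rank at most $K$. With probability at least $1-K\delta$, the final projector satisfies*

$$\|\mathbf P^\perp\mathbf A\|_F^2\le C\nu^2(a+\sqrt{aa'}).$$

**Lemma 7.** *Let $\mathcal T$ have a decomposition satisfying Assumption 4, with largest weight $w$. Let $\mathcal T'$ be a sum of $K$ rank-one tensors, with $r=\|\mathcal T'-\mathcal T\|_F\le cw$. After relabeling, corresponding rank-one terms differ by at most $Cr$ in Frobenius norm.*

## A2 Proof of Theorem 1

### A2.1 Estimation error of one update

**Proposition 1.** *For input subspaces of bounded dimension, with probability at least $1-5\delta$, the update of mode $j$ selects at most $2Ks_j$ rows and*

$$\|\widehat{\mathbf M}-\mathbf M\|_F^2\le(1+\epsilon)Ks_j\rho_I(\alpha_j)+Cs_j\ell/n.$$

*Proof.* Drop the index $j$ from $d_j,s_j,\alpha_j$. Let $k_r$ be the number of mode-$j$ factors that are nonzero at coordinate $r$. Then

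$$\operatorname{rank}(\mathbf b_r)\le k_r\le K,\qquad\sum_rk_r\le Ks,\qquad\operatorname{Cov}(\mathbf y_{r,i})\preceq\mathbf I.$$

*Screening.* By (4), Lemma 4(i) and a union bound, $\max_r\|\widetilde{\mathbf b}_r-\mathbf b_r\|_F\le C_1\sqrt{L/n}$ with probability at least $1-\delta$. On this event, screening selects no zero row, and it selects every row of norm greater than $A'$.

*Selected rows.* If $\mathbf b_r=0$, Lemma 1 and independence between subjects give $E_r\ge0$ and $\mathbb EE_r\le1$. Every row selected by testing has $E_r\ge d/(\delta\widehat k)$. The proportion of zero rows among them is therefore at most

$$\frac\delta d\sum_{r:\mathbf b_r=0}E_r.$$

This is at most $1/2$ with probability at least $1-2\delta$. Then at most $Ks$ zero rows, and at most $2Ks$ rows in all, are selected. Part (c) uses fresh data. By Lemma 4(ii), the selected rows contribute at most $Cs\ell/n$ to the squared error, outside a further event of probability $\delta$.

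*Size of $E_r$ on a nonzero row.* In this paragraph and the next, $C$ does not depend on $\zeta$, while $C_\zeta$ may. We claim that if $\|\mathbf b_r\|_F\le A'$, then

$$\log E_r\ge nH_I(\mathbf b_r)-C\zeta n\|\mathbf b_r\|_F^2-\xi_r,\qquad\xi_r\ge0,\quad\mathbb Ee^{\zeta\xi_r}\le C_\zeta. \tag{11}$$

Write $b=\|\mathbf b_r\|_F$. If $b<n^{-1/2}$, the claim follows from $E_r\ge1/2$ and $h(a)\le a^2/2$. Otherwise there is a grid point $\mathbf b'$, of some level $k$, with $\|\mathbf b'\|_F\le b$ and $\|\mathbf b'-\mathbf b_r\|_F\le2\zeta b$. Since $nb^2\ge(1+\zeta)^{2k}$,

$$-\log\pi(\mathbf b')\le C_\zeta+\zeta nb^2.$$

Also, $|H_I(\mathbf b')-H_I(\mathbf b_r)|\le C\zeta b^2$, because $h'(a)\le Ca$. Let $W$ be the logarithm of the product associated with $\mathbf b'$. Its $i$-th factor satisfies (6), with $a\le Cb$ and $|\Delta|\le C\zeta b$. Multiplying these bounds gives

$$\mathbb E\exp\big[\zeta\{nH_I(\mathbf b_r)-C\zeta nb^2-W\}\big]\le1.$$

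Since $\log E_r\ge W+\log\pi(\mathbf b')$, this proves (11).

*Missed rows.* Apply Jensen's inequality to the average of $\xi_r$ over the nonzero rows of norm at most $A'$, and then Markov's inequality. With probability at least $1-\delta$, their sum is at most $C_\zeta s\ell$.

List the unselected nonzero rows as $r_1,r_2,\dots$, in the order used by the test. Row $r_k$ has overall position at least $\widehat k+k$. Maximality of $\widehat k$ gives $E_{r_k}<d/(\delta k)$. By (11), for $r=r_k$,

$$H_I(\mathbf b_r)\le\alpha+C\zeta\|\mathbf b_r\|_F^2+\frac{\log_+(s/k)+\ell+\xi_r}{n}.$$

Both $H_I(\mathbf b_r)$ and $\alpha$ are bounded. Lemma 3(i) and (ii) therefore give

$$(1-C\zeta)\|\mathbf b_r\|_F^2\le k_r\rho_I(\alpha)+C\,\frac{\log_+(s/k)+\ell+\xi_r}{n}.$$

Choose $\zeta$ so that $1-C\zeta\ge(1+\epsilon)^{-1}$. Summing, and using $\sum_k\log_+(s/k)\le s$, completes the proof. □

### A2.2 Estimation error of the initialization

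**Proposition 2.** *With probability at least $1-C_0\delta$, the subspaces of Section 3.2 satisfy $\|\mathbf P_j^\perp\mathcal M_j(\mathcal B^*)\|_F\le C\Lambda$ for all $j\in[m]$.*

*Proof.* Take $J=\{j:s_j\le\sqrt{d_j}\}$ and put $\Pi=\prod_j\min(s_j,\sqrt{d_j})$. The other choices of $J$ only enlarge the subspaces.

The inner product in operation (i) has mean $\|\mathcal B^*[\iota]\|_F^2$ and variance at most $C(\nu^2\|\mathcal B^*[\iota]\|_F^2+\nu^4N_J)$. By Lemma 4(i), with probability at least $1-\delta$, its median has error at most

$$\tfrac12\|\mathcal B^*[\iota]\|_F^2+C_2\nu^2\sqrt{N_J}$$

for every $\iota$. Hence no zero subtensor is retained, and each discarded one has squared norm at most $4C_2\nu^2\sqrt{N_J}$. There are at most $K\prod_{j\in J}s_j$ nonzero subtensors. The restricted tensor $\mathcal B^J$, padded with zeros, thus satisfies

$$\|\mathcal B^*-\mathcal B^J\|_F^2\le C\nu^2\Pi.$$

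It has rank at most $K$, and each restricted mode has dimension at most $Ks_j$.

Apply Lemma 6 to its mode-$j$ unfolding. We always have $\sqrt{aa'}\le C\Pi$. If $j\in J$, then $a\le Ks_j\le K\Pi$. If $J\ne[m]$, let $j_0$ be a mode outside $J$ of largest dimension. For every other $j\notin J$, we have $a=d_j\le\sqrt{d_jd_{j_0}}\le\Pi$. So before the last sweep, the claim holds for all modes except possibly $j_0$.

After that sweep, the residual in mode $j_0$ is at most

$$\|\mathcal B^*-\mathcal B^*\times_{l\ne j_0}\mathbf P_l\|_F+\|\widehat{\mathbf M}-\mathbf M\|_F,$$

where the $\mathbf P_l$ are the projectors before the sweep. The first term is at most $C\Lambda$. The second is at most $C\sqrt{s_{j_0}L/n}\le C\Lambda$, by Proposition 1 and Lemma 3(i). □

### A2.3 Proof of Theorem 1

We use two deterministic facts. First, every unit vector $\mathbf v$ in the column space of $\mathcal M_j(\mathcal B^*)$ satisfies

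$$\|\mathbf P_j^\perp\mathbf v\|\le\|\mathbf P_j^\perp\mathcal M_j(\mathcal B^*)\|_F/\lambda. \tag{12}$$

Second, suppose a sweep starts from $\theta$-aligned subspaces and produces projectors $\mathbf Q_j$. Multiplication in other modes keeps every mode-$l$ fiber in the column space of $\mathcal M_l(\mathcal B^*)$. Applying alignment one mode at a time, and using $\mathbf Q_j^\perp\widehat{\mathbf M}=0$, gives

$$\theta^{m-1}\|\mathbf Q_j^\perp\mathcal M_j(\mathcal B^*)\|_F\le\|\mathbf Q_j^\perp\mathbf M\|_F\le\|\widehat{\mathbf M}-\mathbf M\|_F. \tag{13}$$

In case (b) of Assumption 3, Proposition 2 and (12) give $1/2$-aligned subspaces of bounded dimension. The signal condition of case (a) also holds. In either case, Proposition 1 and (13) show that the squared residual in mode $j$ after Step 1 is at most

$$Cs_j\log\{ed_j/(s_j\delta)\}/n.$$

For large $C_*$, (12) then gives an alignment $\theta'$ with $\theta'^{-2(m-1)}\le1+\epsilon$.

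Apply Proposition 1, Lemma 3(iii) and (13) to Step 2. After replacing $\epsilon$ by a fixed fraction of itself, the final projectors satisfy

$$\|\mathbf P_j^\perp\mathcal M_j(\mathcal B^*)\|_F^2\le\Delta_j. \tag{14}$$

Each $V_j$ is supported on at most $2Ks_j$ coordinates.

Put $\bar{\mathcal B}=\mathcal B^*\times_1\mathbf P_1\cdots\times_m\mathbf P_m$. Lemma 4(ii) gives $\|\widetilde{\mathcal B}-\bar{\mathcal B}\|_F\le C\sqrt{\ell/n}$ with probability at least $1-\delta$. Since $\bar{\mathcal B}$ is feasible in the final fit,

$$\|\widehat{\mathcal B}-\bar{\mathcal B}\|_F\le C\sqrt{\ell/n}. \tag{15}$$

The mode projections commute, so $\|\mathcal B^*-\bar{\mathcal B}\|_F^2$ is at most the sum of the left sides of (14). Pythagoras' theorem gives (8), after enlarging $C$ in $\Delta_j$.

Now impose Assumption 4. By the definition of $\mu_j$ and (14),

$$\mu_j\sum_kw_k^{*2}\|\mathbf P_j^\perp\boldsymbol\beta^*_{k,j}\|^2\le\Delta_j. \tag{16}$$

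We have $\lambda\le Kw^*_{\max}\le Cw^*_{\min}$. For large $C_*$, all the norms in (16) are therefore small. Thus $\bar{\mathcal B}$ satisfies Assumption 4, with its normalized projected factors $\bar{\boldsymbol\beta}_{k,j}$ and weights $\bar w_k=w_k^*\prod_{j\le m}\|\mathbf P_j\boldsymbol\beta^*_{k,j}\|$.

By Lemma 7 and (15), corresponding terms of $\widehat{\mathcal B}$ and $\bar{\mathcal B}$ differ by at most $C\sqrt{\ell/n}$. Comparing their norms, and projecting mode $j$ off $\widehat{\boldsymbol\beta}_{k,j}$, gives

$$|\widehat w_k-\bar w_k|+\bar w_kD(\widehat{\boldsymbol\beta}_{k,j},\bar{\boldsymbol\beta}_{k,j})\le C\sqrt{\ell/n}\qquad(j\in[m+1]).$$

For $j\le m$, $D(\bar{\boldsymbol\beta}_{k,j},\boldsymbol\beta^*_{k,j})=\|\mathbf P_j^\perp\boldsymbol\beta^*_{k,j}\|$. The triangle inequality, (16) and $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ give (9), after one more adjustment of $\epsilon$ and $C$. Finally, $\bar{\boldsymbol\beta}_{k,m+1}=\boldsymbol\beta^*_{k,m+1}$ and

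$$0\le w_k^*-\bar w_k\le w_k^*\sum_j\|\mathbf P_j^\perp\boldsymbol\beta^*_{k,j}\|^2.$$

These give (10). □

## A3 Proof of Theorem 2

It suffices to obtain the factor $1-C\epsilon$ for small $\epsilon$, with $C$ independent of $\epsilon$.

**The coefficient.** In mode $j$, take $K$ disjoint blocks of $\lfloor d_j/K\rfloor$ coordinates. Choose one *anchor* coordinate in each block, with basis vector $\mathbf e_{k,j}$. Put

$$d_j'=\lfloor d_j/K\rfloor-1,\qquad\pi_j=(1-\epsilon)s_j/d_j',\qquad z_j^2=\rho_{\mathbf u}((1-\epsilon)\alpha_j).$$

Lemma 3 gives $(1-C\epsilon)\rho_{\mathbf u}(\alpha_j)\le z_j^2\le C\alpha_j$. Let $\mathbf v_{k,j}$ be supported on the non-anchor coordinates of its block. These coordinates independently equal $z_j$ with probability $\pi_j$, and zero otherwise. Set

$$\mathcal B^*=w\sum_k(\mathbf e_{k,1}+\mathbf v_{k,1}/w)\circ\cdots\circ(\mathbf e_{k,m}+\mathbf v_{k,m}/w)\circ\mathbf u.$$

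Let $\Omega$ be the event that every $\mathbf v_{k,j}$ has between $(1-2\epsilon)s_j$ and $s_j-1$ nonzero entries. Its probability tends to one. On $\Omega$, $\|\mathbf v_{k,j}\|=o(w)$, so the coefficient has all the stated properties, and the anchors span aligned subspaces. We work with the product prior and condition on $\Omega$ at the end.

**The errors.** Call an entry *axial* if, for some $k$, all its indices lie in block $k$ and exactly one is not an anchor. Axial entries correspond bijectively to the free coordinates of the $\mathbf v_{k,j}$. Give all other entries independent standard Gaussian errors.

For an axial entry belonging to mode $j$, put $a_i=z_j|\mathbf x_i^\top\mathbf u|$ and $\phi_i=2\operatorname{arsinh}(a_i/2)$. Its response for subject $i$ is

$$\operatorname{sgn}(\mathbf x_i^\top\mathbf u)\,\frac{a_i+T_i\sqrt{a_i^2+4}}2,\qquad T_i\in\{-1,1\},$$

with $\operatorname{sgn}(0)=1$. Given the coefficient, all these signs are independent. We take $\mathbb ET_i=\tanh(\phi_i/2)$ if the coordinate is active, and $\mathbb ET_i=-\tanh(\phi_i/2)$ otherwise. The response has the mean required by (2) and variance one.

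**Few active coordinates can be found.** Fix $j$ and one of its $Kd_j'$ free coordinates, $\iota$. Let $\mathbb Q_\iota$ and $\mathbb P_\iota$ be the joint laws of the data and all other coordinates, given that $\iota$ is active or inactive, respectively.

The axial entry contributes $\sum_i\phi_iT_i$ to $\log(d\mathbb Q_\iota/d\mathbb P_\iota)$. Under $\mathbb Q_\iota$, this has mean $\sum_ih(a_i)=(1-\epsilon)n\alpha_j$ and variance at most $Cn\alpha_j$. No other axial entry changes. If $\iota$ lies in block $k$, the Gaussian entries have total squared mean shift

$$\chi=z_j^2\sum_i(\mathbf x_i^\top\mathbf u)^2\Big\{\prod_{l\ne j}(1+\|\mathbf v_{k,l}\|^2/w^2)-1\Big\}.$$

Their contribution is conditionally $N(\chi/2,\chi)$, and $\chi=o(n\alpha_j)$ with probability tending to one. Since $n\alpha_j\to\infty$, Chebyshev's inequality shows that the log-likelihood ratio exceeds $(1-\epsilon/2)n\alpha_j$ with $\mathbb Q_\iota$-probability $o(1)$. Hence, uniformly in $\iota$ and in events $F$,

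$$\mathbb Q_\iota(F)\le e^{(1-\epsilon/2)n\alpha_j}\mathbb P_\iota(F)+o(1).$$

Let $S$ be the set of active coordinates in mode $j$. Let $\widehat S$ be any data-dependent set of size at most $T=(1+\epsilon^{-2})Ks_j$. Summing over $\iota$, and using $\pi_j\le Ce^{-n\alpha_j}$, gives

$$\mathbb E|\widehat S\cap S|\le\frac{\pi_je^{(1-\epsilon/2)n\alpha_j}}{1-\pi_j}\,T+o(s_j)=o(s_j). \tag{17}$$

**The losses.** Given any estimates $\widehat{\mathbf v}_{k,j}$, consider the free coordinates estimated to have magnitude greater than $\epsilon z_j$. If there are more than $T$, then on $\Omega$ the inactive ones alone contribute squared error at least $Ks_jz_j^2$. Otherwise apply (17) to this set, replacing it by the empty set when it is too large. All but $o_p(s_j)$ active coordinates then contribute at least $(1-\epsilon)^2z_j^2$ each. Thus, with probability tending to one,

$$\sum_k\|\widehat{\mathbf v}_{k,j}-\mathbf v_{k,j}\|^2\ge(1-C\epsilon)Ks_j\rho_{\mathbf u}(\alpha_j). \tag{18}$$

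The axial entries of $\widehat{\mathcal B}\times_{m+1}\mathbf u$ estimate all the $\mathbf v_{k,j}$. Summing (18) over $j$ proves the Frobenius bound.

For the factor bound, consider the event that the loss is at most $R_j=o(w^2)$ under some labeling. Each estimated factor is then within $o(1)$ of its anchor, up to sign. That labeling can therefore be read from the estimates. Define

$$\widehat{\mathbf v}_{k,j}=w\Big(\frac{\widehat{\boldsymbol\beta}_{k,j}}{\mathbf e_{k,j}^\top\widehat{\boldsymbol\beta}_{k,j}}-\mathbf e_{k,j}\Big).$$

For $\mathbf a,\mathbf a'$ orthogonal to a unit vector $\mathbf e$, the squared sine of the angle between $\mathbf e+\mathbf a$ and $\mathbf e+\mathbf a'$ is at least

$$\frac{\|\mathbf a-\mathbf a'\|^2}{(1+\|\mathbf a\|^2)(1+\|\mathbf a'\|^2)}.$$

So on this event the factor loss is at least $1-o(1)$ times the left side of (18). Off this event the claimed bound is immediate. □

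## A4 Proofs of lemmas and corollaries

### A4.1 Proof of Lemma 1

Write $Q_1(t)=f_a(y)$ and $Q_2(t)=\phi t-\gamma_2(t^2-1)$. Both $\gamma_1$ and $\gamma_2$ are positive. Substitution gives

$$Q_1(\pm1)=e^{\pm\phi}=e^{Q_2(\pm1)},\qquad Q_1'(\pm1)=\pm\Big(e^{\pm\phi}-\frac\phi{\sinh\phi}\Big)=Q_1(\pm1)Q_2'(\pm1).$$

Thus $F=Q_1e^{-Q_2}$ satisfies $F(\pm1)=1$ and $F'(\pm1)=0$. Rolle's theorem gives a third zero of $F'$ in $(-1,1)$. But $e^{Q_2}F'$ is a cubic with leading coefficient $2\gamma_1\gamma_2>0$. Its signs on the four resulting intervals are $-,+,-,+$. Hence $F\ge1$, which is (5).

Note that $\tanh(\phi/2)=a/\sqrt{a^2+4}$. If $\mathbb EY=0$, then $\mathbb Et=-\tanh(\phi/2)$ and $\mathbb Et^2\le1$. Therefore

$$\mathbb Ef_a(Y)\le\cosh\phi-\sinh\phi\tanh(\phi/2)=1.$$

If $\mathbb EY=a+\Delta$, then $\mathbb Et\ge\tanh(\phi/2)-|\Delta|$ and $\mathbb Et^2\le1+|\Delta|+\Delta^2$. Since $\phi\le a$ and $\gamma_2\le\phi^2/6$, (5) gives

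$$\mathbb E\log f_a(Y)\ge h(a)-Ca|\Delta|.$$

To control the fluctuations, put $u=\phi t$. We have $\phi^2/4\le\gamma_1\le C\phi^2$ and $\cosh\phi-\gamma_1\ge\sqrt{\phi\coth\phi}\ge1$. Consequently,

$$1-C|u|+u^2/4\le f_a\le1+C(\phi^2+|u|+u^2).$$

So $f_a\ge1$ when $|u|\ge4C$. For smaller $|u|$, (5) gives $\log f_a\ge-|u|-u^2/6$. It follows that

$$-C\min(|u|,1)\le\log f_a\le C(\phi+|u|),$$

and hence $\mathbb E(\log f_a(Y))^2\le Ca^2$. Apply $e^{-x}\le1-x+C'x^2$, valid for $x\ge-C$, with $x=\zeta\log f_a(Y)$. This proves (6). □

### A4.2 Proof of Lemma 2

As long as at most $c_xn/(2C_x^2)$ subjects have been removed, the remaining Gram matrix is at least $(c_xn/2)\mathbf I$. For each unit $\mathbf u$, some remaining subject therefore has $|\mathbf x_i^\top\mathbf u|^2\ge c_x/2$. Build a tuple by choosing $\mathbf u$ orthogonal to its previous members at each step. The absolute determinant of its design matrix is at least $(c_x/2)^{p/2}$, and its norm is at most $\sqrt pC_x$. This bounds its smallest singular value from below. □

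### A4.3 Proof of Lemma 3

(i) For each unit $\mathbf u$, at least $cn$ indices in $I$ satisfy $|\mathbf x_i^\top\mathbf u|\ge c$. Thus $H_I(z\mathbf u^\top)\ge ch(cz)$. Since $h$ is unbounded, bounded $\alpha$ implies bounded $z$, uniformly in $\mathbf u$. With $a=2\sinh\vartheta$,

$$h'(a)=\frac{\tanh\vartheta+\vartheta\operatorname{sech}^2\vartheta}{\cosh\vartheta},$$

which lies between $ca$ and $Ca$ on bounded intervals. The derivative of $H_I(z\mathbf u^\top)$ with respect to $z^2$ therefore lies in $[c,C]$. Inversion, and then maximization over $\mathbf u$, prove the claim.

(ii) Let $\varsigma$ be a nonzero singular value of $\mathbf b$, with right singular vector $\mathbf u$. Then $\|\mathbf b\mathbf x_i\|\ge\varsigma|\mathbf u^\top\mathbf x_i|$, so $\varsigma^2\le\rho_I(H_I(\mathbf b))$. Sum over the singular values.

(iii) Suppose $H_{I_0}(z\mathbf u^\top)=\alpha\le A$. Then $z$ is bounded independently of $\epsilon_1$, and $H_{[n]}(z\mathbf u^\top)\le\alpha+C\epsilon_1z^2$. By (i), $z^2\le\rho(\alpha)+C\epsilon_1z^2$, with $C$ independent of $\epsilon_1$. Choose $\epsilon_1$ small. □

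### A4.4 Proof of Lemma 4

Let $X$ be the absolute error of the median divided by $2\sqrt v$. If $X>x\ge1$, at least half the variables have error greater than $2x\sqrt v$. Chebyshev's inequality and a union bound give

$$\mathbb P(X>x)\le2^G(4x^2)^{-G/2}=x^{-G}.$$

This proves (i). It also gives $\mathbb EX^{G/2}\le2$, so each squared error has $L^{G/4}$ norm at most $8v$. Minkowski's and Markov's inequalities prove (ii). □

### A4.5 Proof of Lemma 5

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent $a\times a$ matrices satisfy $0\preceq\mathbf T_g\preceq\mathbf I$ and $\|\sum\mathbb E\mathbf T_g\|\le\mu$, then $\mathbb P(\|\sum\mathbf T_g\|\ge x)\le a(e\mu/x)^x$ for $x>0$.

Take $\tau_*=C\sqrt v\ge\nu^2$, with $C$ large. With probability at least $1-\delta/2$,

$$\Big\|\frac1G\sum_g\mathbf X_g^2(\tau_*^2\mathbf I+\mathbf X_g^2)^{-1}\Big\|\le\frac1{144}. \tag{19}$$

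The same bound then holds with any $\tau\ge\tau_*$. Apply Chebyshev's inequality along an eigenvector of $\mathbf S$ with largest absolute eigenvalue. It gives $\|\mathbf S\|\le\tau_0/4+\tau_*$, except with probability $(v/\tau_*^2)^G\le\delta/2$.

We claim that if $\tau_t\ge\tau_*$ and $\|\mathbf S-\mathbf S_t\|\le\tau_t/2$, then $\|\mathbf S-\mathbf S_{t+1}\|\le\tau_t/4$. Rescale so that $\tau_t=1$, and put $\mathbf D=\mathbf S-\mathbf S_t$. We have $\psi(x)=\operatorname{Re}(x-\mathrm i)^{-1}$ and

$$(\mathbf D+\mathbf X-\mathrm i)^{-1}-(\mathbf D-\mathrm i)^{-1}=-\{\mathbf I-(\mathbf D+\mathbf X-\mathrm i)^{-1}\mathbf D\}\,(\mathbf X-\mathrm i)^{-1}\mathbf X\,(\mathbf D-\mathrm i)^{-1}.$$

The factor in braces has norm at most $3/2$. The last factor has norm at most one and does not depend on $\mathbf X$. Apply the identity to a unit vector and average over $\mathbf X=\mathbf X_g$. Cauchy–Schwarz and (19) give

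$$\Big\|\frac1G\sum_g\psi(\mathbf D+\mathbf X_g)-\psi(\mathbf D)\Big\|\le\frac32\cdot\frac1{12}=\frac18.$$

Also $\|\mathbf D-\psi(\mathbf D)\|\le\|\mathbf D\|^3\le1/8$. This proves the claim.

If $\tau_0\ge4\tau_*$, the claim applies from $t=0$ until the first index with $\tau_t\le\tau_*$. The error there is at most $\tau_*/2$. Since $|\psi|\le1/2$, all later steps together move by at most $\tau_*$. If $\tau_0<4\tau_*$, then $\|\mathbf S\|\le2\tau_*$ and the output has norm at most $4\tau_*$. In both cases the error is at most $6\tau_*$. □

### A4.6 Proof of Lemma 6

Put $\tau^2=\nu^2(a+\sqrt{aa'})$. In one round, let $\mathbf R=\mathbf P^\perp\mathbf A$, and write the projected copies as $\mathbf R+\mathbf W$ and $\mathbf R+\mathbf W'$. Their product has centered part

$$\mathbf F=\mathbf R\mathbf W'^\top+\mathbf W\mathbf R^\top+\mathbf W\mathbf W'^\top.$$

For $\mathbf T\succeq0$, (4) gives $\mathbb E\mathbf W\mathbf T\mathbf W^\top\preceq C\nu^2\operatorname{tr}(\mathbf T)\mathbf I$, and likewise for the transposed matrix. The cross terms in $\mathbb E\mathbf F\mathbf F^\top$ vanish by independence. Therefore

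$$\|\mathbb E\mathbf F\mathbf F^\top\|+\|\mathbb E\mathbf F^\top\mathbf F\|\le C(\nu^2a\|\mathbf R\|^2+\nu^4aa').$$

The square of the symmetric part of $\mathbf F$ is at most $(\mathbf F\mathbf F^\top+\mathbf F^\top\mathbf F)/2$. By Lemma 5, with probability at least $1-\delta$, we estimate $\mathbf R\mathbf R^\top$ with spectral error $\varepsilon\le C\tau(\|\mathbf R\|+\tau)$.

Let $\mathbf Q$ project on the eigenvectors added in this round. Since $\mathbf R$ has rank at most $K$, Weyl's inequality gives $\|\mathbf Q^\perp\mathbf R\mathbf R^\top\|\le2\varepsilon$. For a leading right singular vector $\mathbf v$ of $\mathbf R$, it follows that

$$\|\mathbf Q^\perp\mathbf R\mathbf v\|\le\min\{\|\mathbf R\|,2\varepsilon/\|\mathbf R\|\}\le C\tau.$$

The new residual $\mathbf R'$ is a projection of $\mathbf Q^\perp\mathbf R$. Splitting off the leading singular component of $\mathbf R$ shows that the singular values satisfy

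$$\varsigma_k(\mathbf R')\le\varsigma_{k+1}(\mathbf R)+C\tau\qquad(k\ge1).$$

After $K$ rounds, the residual has spectral norm at most $CK\tau$ and rank at most $K$. □

### A4.7 Proof of Lemma 7

We use the classical diagonalization argument of Jennrich; see Leurgans et al. (1993). Scale to $w=1$ and merge the remaining modes. Write $\mathcal T=\sum_k\mathbf a_k\circ\mathbf b_k\circ\mathbf c_k$, where the factor matrices $\mathbf A,\mathbf B$ are well conditioned and the $\mathbf c_k$ carry the weights. Use primes for $\mathcal T'$.

There are unit vectors $\mathbf g_1,\mathbf g_2$ such that $|\mathbf g_1^\top\mathbf c_k|\ge c$ and the ratios $\varrho_k=\mathbf g_2^\top\mathbf c_k/\mathbf g_1^\top\mathbf c_k$ are $c$-separated. Indeed, for small $c$, a uniformly random pair in the span of the $\mathbf c_k$ works with positive probability.

Put $\widetilde{\mathbf A}=\mathbf A^+\mathbf A'$ and $\widetilde{\mathbf B}=\mathbf B^+\mathbf B'$. Contracting $\mathcal T'-\mathcal T$ gives, for $l=1,2$,

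$$\mathbf S_l:=\widetilde{\mathbf A}\operatorname{diag}(\mathbf g_l^\top\mathbf c'_k)\widetilde{\mathbf B}^\top=\operatorname{diag}(\mathbf g_l^\top\mathbf c_k)+O(r).$$

Thus $\mathbf S_1$, $\widetilde{\mathbf A}$ and $\widetilde{\mathbf B}$ are invertible. Both $\mathbf S_2\mathbf S_1^{-1}$ and $(\mathbf S_1^{-1}\mathbf S_2)^\top$ equal $\operatorname{diag}(\varrho_k)+O(r)$. Their eigenvectors are the columns of $\widetilde{\mathbf A}$ and $\widetilde{\mathbf B}$, respectively, with the same eigenvalues.

Gershgorin's theorem places one eigenvalue within $O(r)$ of each $\varrho_k$. After a common relabeling, and a rescaling absorbed in the $\mathbf c'_k$, the eigenvector equations give $\widetilde{\mathbf A}=\mathbf I+O(r)$ and $\widetilde{\mathbf B}=\mathbf I+O(r)$.

Contract $\mathcal T'-\mathcal T$ with the $k$-th rows of $\widetilde{\mathbf A}^{-1}\mathbf A^+$ and $\widetilde{\mathbf B}^{-1}\mathbf B^+$. This gives $\mathbf c'_k=\mathbf c_k+O(r)$. Contracting with only one of these rows, and using $\|\mathbf c_k\|\ge c$, gives $\mathbf a'_k=\mathbf a_k+O(r)$ and $\mathbf b'_k=\mathbf b_k+O(r)$. □

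### A4.8 Proof of Corollary 1

(i) For Gaussian $Y$ of variance at most one, the function $e^{ay-a^2/2}$ satisfies both expectation bounds of Lemma 1 with $h(a)=a^2/2$. Lemma 3 also holds for this $h$, and now $\rho_{\mathbf u}(\alpha)=2\alpha/(\mathbf u^\top\boldsymbol\Sigma\mathbf u)$. The upper bound follows as before.

In Section A3, give the axial entries Gaussian errors too. Their log-likelihood ratio has mean $\sum_ia_i^2/2$ and variance $\sum_ia_i^2$, so the same proof applies. Take $\mathbf u$ to be an eigenvector for $\lambda_{\min}(\boldsymbol\Sigma)$.

(ii) We have $h(a)=a^2/2-a^4/12+O(a^6)$, and $h(a)<a^2/2$ for $a>0$. Hence $a^2/2-h(a)\asymp a^4$ on bounded intervals. With $z^2=\rho_{\mathbf u}(\alpha)\asymp\alpha$, this gives

$$z^2\,\mathbf u^\top\boldsymbol\Sigma\mathbf u/2-\alpha\asymp\alpha^2,$$

uniformly in $\mathbf u$. Solve for $z^2$ and maximize over $\mathbf u$. □

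### A4.9 Proof of Corollary 2

After Step 1, $|S_0|\le2Ks$ and the common subspace $V$ has the alignment obtained in Section A2.3. If $r\notin S_0$, then $\mathbf e_r\perp V$. For $\mathcal A\in V^{\otimes(m-1)}$, the symmetrization of $\mathbf e_r\circ\mathcal A$ is an average of $m$ mutually orthogonal tensors, each of norm at most $\|\mathcal A\|_F$. Since the errors are symmetric,

$$\operatorname{Cov}(\sqrt m\,\mathbf y_{r,i})\preceq\mathbf I.$$

The proof of Proposition 1 applies to these rescaled rows. It divides the bound for missed rows by $m$. Selecting $S_0$ adds at most $Cs\ell/n$. Summing the $m$ residuals as in Section A2.3 gives the upper bound.

For the lower bound, choose $\mathbf u$ to attain $\rho(\alpha_1)$, and take

$$\mathcal B^*=w\sum_k\{\mathbf e_k+\mathbf v_k/(w\sqrt m)\}^{\circ m}\circ\mathbf u,$$

with $\mathbf v_k$ distributed as $\mathbf v_{k,1}$ in Section A3. Use the orthonormal basis of normalized, symmetrized coordinate tensors. The axial basis elements are $\sqrt m\operatorname{Sym}(\mathbf e_r\circ\mathbf e_k^{\circ(m-1)})$, for $r$ a non-anchor coordinate of block $k$. The corresponding coefficients of $\mathcal B^*\times_{m+1}\mathbf u$ are exactly the entries of $\mathbf v_k$.

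Assign two-point errors to these coordinates and Gaussian errors to the others, as before. Activating one entry of $\mathbf v_k$ changes one axial coefficient by $z_1$. It changes the nonaxial coefficients by a vector of norm $O(z_1(\|\mathbf v_k\|+z_1)/w)$, which is $o(z_1)$ with probability tending to one. Thus (17) and (18) hold unchanged, and they give the lower bound $(1-\epsilon)R_1$. □
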